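# Orders Suffice: The Exact Regret of Latent Order Bandits with Many Random States

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent bandit is given the mean reward of each of $k$ actions in each of $m$ states. A latent order bandit is given only the ranking of the actions in each state, and every user rates on an unknown personal scale. We determine the optimal regret of both problems, including the leading constant, for Gaussian rewards, regular scales, and rankings drawn from a random-utility model. Over polynomial horizons, the latent bandit has optimal regret $(1+o(1))\kappa\log m$, where $1/\kappa$ is the most information that a fresh action can yield per unit of regret. One algorithm attains this on every regular scale without being told the scale. We also find the exact cost of retaining the usual UCB guarantee on all other instances. To first order this is free up to a threshold horizon. For very long horizons, the total regret is the Lai–Robbins cost of the worst action alone.

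## 1 Introduction

Latent bandits shorten exploration by assuming that each user follows one of $m$ known reward models (Maillard and Mannor, 2014; Hong et al., 2020). Such models are hard to obtain, partly because users with the same taste rate on different scales. Carlsson, Mwai and Johansson (2026) therefore introduced *latent order bandits* (LOB), in which a state prescribes only an order of the actions. They asked whether a learner with this weaker knowledge can match a latent bandit.

Their experiments suggest that it can, but their theory does not explain why. Their regret bound has one $\log T$ term for each action that is best in some state. The same bound holds for UCB on those actions, so it shows no benefit from the rest of the orders.

Other available results do not settle the comparison. With known reward models, Hong et al. (2020) obtain regret $O(\sqrt{mT\log T})$. Mutti et al. (2025) obtain $O(\log^2(mT))$, times factors measuring separation and classification complexity. The sharp theory of structured bandits (Graves and Lai, 1997; Combes et al., 2017) fixes $m$ and lets $T\to\infty$, which hides the cost of finding the state. We let $m$ and $T$ grow together and compute that cost.

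**Contributions.** (i) We prove a lower bound with an explicit leading term, valid even for policies that know the user's scale (Section 2). (ii) We give an algorithm that matches it without knowing the scale (Section 3). For polynomial horizons, this replaces a bound of order at least $\min(k,m)\log T$ by $\Theta(\log m)$ with the optimal constant. (iii) We deduce that orders are as valuable as full reward models, and find the horizon at which protection against arbitrary scales stops being free. (iv) We show that the equivalence can fail exponentially when orders and scales are chosen adversarially (Section 4).

## 2 Latent order bandits with many states

In each of $T$ rounds, the agent plays an arm $a_t\in[k]$ and observes $Y_t\sim\mathcal N(\mu_{a_t},1)$. The means lie in a known interval $[0,b]$. The regret is
$$\mathrm{Reg}(\mu)=\mathbb E\sum_{t\le T}\big(\max_a\mu_a-\mu_{a_t}\big).$$

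Each state $s\in[m]$ has a known total order. Let $u_s(a)$ be the fraction of arms that $s$ ranks strictly above $a$. The instances of state $s$ form the set
$$\mathcal H_s=\{\mu\in[0,b]^k:\ u_s(a)<u_s(a')\Rightarrow\mu_a\ge\mu_{a'}\}.$$
We write $\mathcal H=\bigcup_s\mathcal H_s$, let $\mathcal A_0$ be the set of arms ranked first by some state, and put
$$q=\min(k,m),\qquad L=\log m,\qquad \ell=\log(mT).$$
All limits are along sequences of problems with
$$q\to\infty,\qquad \log(km)=q^{o(1)},\qquad T\ge q.\tag{1}$$
This covers every polynomial relation between $k$ and $m$, and arbitrarily long horizons.

### 2.1 Orders, scales and safety

**Orders.** The arms form a fixed number $g$ of equally large groups $G_1,\dots,G_g$, which may differ in popularity. Each state draws independent scores $X_{s,a}\in[0,1]$, with density $\rho_j$ for $a\in G_j$, and prefers lower scores.

We normalize the scores so that $\frac1g\sum_j\rho_j=1$, and assume that each $\rho_j$ is bounded away from zero near $0$. The case $g=1$ gives uniformly random permutations. Plackett–Luce rankings with one weight per group are also included. The agent knows the orders, the groups and the fixed densities $\rho_j$.

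**Scales.** A *scale* is a nonincreasing function $f:[0,1]\to[0,b)$. A user in state $s$ with scale $f$ has means $\mu^{s,f}_a=f(u_s(a))$. Write
$$h=f(0),\qquad \Delta(u)=h-f(u),\qquad D=\Delta(1).$$
We call $f$ *regular* if it is Hölder continuous and $\Delta(u)\ge cu^\beta$ for some $c,\beta>0$. An agent that is told $f$ faces an ordinary latent bandit with models $\mu^{1,f},\dots,\mu^{m,f}$.

**Safety.** An LOB algorithm should also work when the scale is not regular. Let $\Delta_{\min}(\mu)$ be the gap between the two largest means. For $0\le\gamma\le\log(T/q)$, call a sequence of policies *$\gamma$-safe* if
$$\mathrm{Reg}(\mu)\le \frac{T e^{-\gamma+o(\ell)}}{\Delta_{\min}(\mu)}\qquad\text{uniformly over }\mu\in\mathcal H .$$
Every policy is $0$-safe. At the other end, the bound $O(q\log T/\Delta_{\min})$ of Carlsson et al. corresponds to $\gamma=\log(T/q)$.

### 2.2 The price of information

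A *probe* picks a group $j$, takes a fresh arm from it, and plays that arm $\tau\ge1$ times. Here $\tau$ is a stopping time of the arm's rewards, bounded by a constant called the *length* of the probe. Both $j$ and $\tau$ may depend on an independent random seed.

Let $p_x(y_{1:n})$ be the density of $n$ independent $\mathcal N(x,1)$ variables, and let $\bar p_j=\int p_{f(x)}\rho_j(x)\,dx$. For an arm with score $X\sim\rho_j$ and mean $f(X)$, define
$$R=\mathbb E[\tau\Delta(X)],\qquad I=\mathbb E\log\frac{p_{f(X)}(Y_{1:\tau})}{\bar p_j(Y_{1:\tau})},\qquad J=\tfrac12\mathbb E[\tau\Delta(X)^2].$$
These are the regret of the probe, its information about the score, and its evidence against the mean being $h$. The *value* of the probe is
$$v(L,\gamma)=\frac LI R+\frac2D\Big(L+\gamma-\frac LI J\Big)_+ .\tag{2}$$
Taking infima over probes, we set
$$\Phi_f(L,\gamma)=\inf v(L,\gamma),\qquad \kappa_f=\inf R/I .$$

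Formula (2) reflects two requirements. Identifying the state takes $L/I$ probes. Safety takes $L+\gamma$ units of evidence that the means are not all equal. Evidence that the probes do not supply is cheapest on the worst arms, at $2/D$ per unit.

**Proposition 1.** *For regular $f$, the function $\Phi_f$ is continuous and positively homogeneous on $[0,\infty)^2$, and*
$$\tfrac2D(L+\gamma)\le\Phi_f(L,\gamma)\le\kappa_fL+\tfrac2D\gamma<\infty .\tag{3}$$
*There is $\alpha_f\in(0,\infty)$ such that $\Phi_f(L,\gamma)=\kappa_fL$ when $\gamma\le\alpha_fL$, and $\Phi_f(L,\gamma)>\kappa_fL$ otherwise.*

The proof is in Appendix A.

**Theorem 1.** *Fix a regular scale $f$ and assume (1). On events whose probability over the orders tends to one, every $\gamma$-safe policy, including one that knows $f$, satisfies*
$$\frac1m\sum_{s}\mathrm{Reg}(\mu^{s,f})\ge\Phi_f(L,\gamma)-o(\ell).$$

*Proof sketch.* The policy sees all orders and may select the arms that best separate the remaining states. We show that this does not help until almost $L$ nats have been collected. Up to that time, its observations are distributed as if the arms had independent scores, so its behavior decomposes into probes. A separate change of measure gives the evidence requirement. A full proof is in Appendix B. ∎

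## 3 Algorithm

### 3.1 Searching for the state and confirming it

The algorithm first estimates the scale from $o(L)$ plays and then searches for the state. That estimate is too unreliable to justify committing for $T$ rounds. We therefore confirm the state with two tests that remain valid however wrong the estimate is.

Set $r=\lceil L^{1/3}\rceil$, $N=\lceil(\log L)^{1/3}\rceil$ and $\varepsilon=e^{-N^2}$. Split $[0,1]$ into consecutive bins $B_1,\dots,B_r$ of equal length.

**Algorithm 1** (input $\gamma$). Make up to $\lceil\log T\rceil$ attempts, each using fresh data.

1. **Calibrate.** Draw $r$ arms uniformly and play each $r$ times. Round the sample means to the nearest points of $\{0,b/r,\dots,b\}$. Let $\hat f$ equal the $i$th largest of them on $B_i$. Hats denote quantities computed from $\hat f$.
2. **Design.** Among probes of length at most $N$ with $\hat I\ge1/N$, choose one whose value $\hat v(L,\gamma)$ is within $1$ of the infimum. If there is none, the attempt fails.
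3. **Search.** Run the probe $n_1=\lceil(1+2/N)L/\hat I\rceil$ times, each time on a uniform arm of the group it picks. Let $\hat s$ maximize the following sum over the search rounds:
$$\Lambda_s=\sum_t\log\frac{p_{\hat f(u_s(a_t))}(Y_t)}{p_{\hat h}(Y_t)}.$$
4. **Bottom test.** For $n_2=\lceil 2\hat D^{-2}(L+\gamma+2\ell/N-n_1\hat J)_+\rceil$ rounds, play a uniform arm with $u_{\hat s}(a)\in B_r$. Add these rounds to $\Lambda_{\hat s}$. Require $\Lambda_{\hat s}\ge L+\gamma+\ell/N$.
5. **Top test.** Draw $n_3=\lceil\ell\varepsilon^{-3}\rceil$ uniform arms with $u_{\hat s}(a)\in B_1$. Play each twice, obtaining $Y,Y'$. Require the average of $(Y-\hat h)(Y'-\hat h)$ to be at most $\varepsilon^2$.

All draws are with replacement. If both tests pass, *accept* $\hat s$ and play its top arm until the end. If all attempts fail, run UCB on $\mathcal A_0$.

Let $\mathrm{Reg}_{\rm UCB}$ be the $T$-round regret of UCB on $\mathcal A_0$. On $\mathcal H$ it is both $O(q\log T/\Delta_{\min})$ and $O(\sqrt{qT\log T})$ (Lattimore and Szepesvári, 2020, Theorems 7.1–7.2).

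**Theorem 2.** *Assume (1). On events whose probability over the orders tends to one, Algorithm 1 has both properties below.*

*(a) For every regular scale $f$,*
$$\max_s\mathrm{Reg}(\mu^{s,f})\le\Phi_f(L,\gamma)+o(\ell).$$

*(b) Uniformly over $\mu\in\mathcal H$, $\ \mathrm{Reg}(\mu)\le \mathrm{Reg}_{\rm UCB}(\mu)+O(\ell^2Te^{-\gamma})$. In particular, the algorithm is $\gamma$-safe.*

*Proof sketch.* If $\hat s$ is wrong, its top bin contains arms from all parts of the true order. The top test then fails unless nearly all means are close to $\hat h$. In that remaining case, $e^{\Lambda_s}$ is nearly a likelihood ratio for each fixed wrong state $s$, so the bottom test rejects. If $\hat s$ is right, the top test plays only near-optimal arms and costs $o(\ell)$. The search and the bottom test give the two terms of (2). A full proof is in Appendix C. ∎

The only property of the orders used in Theorem 2 is the deterministic pairwise condition (T2) of Appendix A.

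### 3.2 Time complexity

Given rank tables, an attempt takes $m\ell L^{o(1)}$ arithmetic operations, apart from designing and evaluating the probe. The design is a stopping problem of length $N$ that does not involve the individual orders. We do not analyze its computational cost.

## 4 Comparison with latent bandits

Theorems 1 and 2 and Proposition 1 give the following. Regret may be taken either on average or in the worst case over states.

**Corollary 1.** *Fix a regular $f$ and assume (1). With probability tending to one over the orders:*

*(a) If $T\le m^{O(1)}$, the latent bandit that knows $f$ has optimal regret $(1+o(1))\kappa_f\log m$. Algorithm 1 with $\gamma=0$ attains this without knowing $f$.*

*(b) If $T/q=m^{\alpha+o(1)}$, the optimal regret among $\log(T/q)$-safe policies is $(\Phi_f(1,\alpha)+o(1))\log m$. It matches (a) exactly when $\alpha\le\alpha_f$.*

*(c) If $\log T/\log m\to\infty$, the optimal regret among $\log(T/q)$-safe policies is $(2/D+o(1))\log T$.*

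The constant in (c) is the Lai–Robbins (1985) constant of a single arm with gap $D$.

**Linear scales.** The synthetic environment of Carlsson et al. uses uniform permutations and equally spaced means. Hold the range $D$ fixed. A one-play probe has $R=D/2$ and, by the entropy power inequality, $I\ge\frac12\log(1+D^2/(2\pi e))$. Hence
$$\frac2D\le\kappa_f\le \frac{D}{\log(1+D^2/(2\pi e))}.$$

**Some assumption is necessary.** The equivalence in (a) does not extend to all orders and all scales. Appendix D proves the following.

**Proposition 2.** *For each $m\ge2$ there are $m$ orders on $O(m^2)$ arms and step scales $f_1,\dots,f_m$ such that, for $T\ge m$:*

- *for each $j$, a policy that knows $f_j$ has regret $O(\log m\log T)$ in every state;*
- *every policy that knows only the orders has regret at least $b\lfloor m/2\rfloor/6$ on some $\mu^{s,f_j}$.*

## 5 Discussion

For random orders and regular scales, knowing the numerical rewards has no first-order value over polynomial horizons. The leading cost is that of identifying the state, and the scale can be learned for much less.

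The proofs treat the orders as a random codebook and the scale as an unknown channel, and they borrow several ideas from information theory. The ratio $1/\kappa_f$ is an analogue of capacity per unit cost (Verdú, 1990). Searching, confirming and restarting follows Burnashev (1976) and Yamamoto and Itoh (1979). Tchamkerten and Telatar (2006) and Yavas (2026) study feedback coding over unknown channels. Lemma 3 adapts the soft-covering method of Wyner (1975), in the high-probability form of Cuff (2016). Splitting a policy into per-arm stopping times is familiar from Gittins (1979).

The closest joint analysis in the number of hypotheses and the error probability is that of Naghshvar and Javidi (2013). Their observation laws are known and every sample has unit cost. Here the cost of a sample is its unknown gap, and confirmation must be valid against every monotone scale. For known finite bandit classes, Jun and Zhang (2020) obtain asymptotic optimality up to a constant factor.

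**Limitations.** The results are first-order asymptotics with slowly vanishing error terms. Algorithm 1 is designed for the proof, and we report no experiments. We assume total orders, finitely many groups and Gaussian noise of known variance. We do not determine whether the sampling heuristic of Carlsson et al. is optimal.

## Notation

All statements are for sufficiently large $q$. Constants may depend on $b$, on the $\rho_j$, and on $f$ when a scale has been fixed. We write $\rho_j(B)=\int_B\rho_j$ and note that $\rho_j\le g$.

A quantity is *small* if it is $O(L^{-c})$ for some $c>0$, and *tiny* if this holds for every $c>0$. By (1), negative powers of $q$ and $k$ are tiny. Since $e^{O(N)}$ and $1/\varepsilon$ are $L^{o(1)}$, multiplication by them preserves smallness.

We use two elementary facts. If $x\in[0,b]$ and $\bar p$ is a mixture of densities $p_{x'}$ with $x'\in[0,b]$, then
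$$\Big|\log\frac{p_x(y_{1:n})}{\bar p(y_{1:n})}\Big|\le b\sum_{i\le n}(|y_i|+b).\tag{4}$$
If $P$ and $Q$ have total variation distance $\delta$, Cauchy–Schwarz gives
$$|\mathbb E_P\Psi-\mathbb E_Q\Psi|\le\sqrt{2\delta\,(\mathbb E_P\Psi^2+\mathbb E_Q\Psi^2)}.\tag{5}$$

## A Random orders and the function $\Phi_f$

**Lemma 1.** *For some $c_0>0$, the following hold with probability tending to one.*

*(T1) $|u_s(a)-X_{s,a}|\le k^{-2/5}$ for all $s,a$.*

*(T2) For all $j$, all $s\ne s'$ and all intervals $B,B'$, an arm $a$ drawn uniformly from $G_j$ satisfies*
$$\big|\Pr(u_s(a)\in B,\,u_{s'}(a)\in B')-\rho_j(B)\rho_j(B')\big|\le\xi:=k^{-1/3}.$$

*(T3) For every $s$, at least $c_0q$ arms of $\mathcal A_0$ have $u_s(a)\ge1/2$.*

*Proof.* The rank $u_s(a)$ is the left limit at $X_{s,a}$ of the average of the $g$ empirical score distribution functions of state $s$. Their expectations average to the identity. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, (T1) fails with probability at most $2gm\exp(-2k^{1/5}/g)\to0$.

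For (T2), first use scores in place of ranks, and intervals with endpoints in $\mathbb Z/k$. Hoeffding's inequality and a union bound over $gm^2(k+1)^4$ choices give error $k^{-2/5}$. By (T1) and $\rho_j\le g$, passing to ranks and arbitrary intervals adds $O(k^{-2/5})$.

An arm is ranked first if it is the only one with score below $1/(2k)$. This has probability at least $c/k$. Condition on the scores of $s$ and consider $q-1$ other states. The expected number of distinct top arms that they place in the lower half of $s$ is at least $2c_0q$. Changing one state changes this number by at most one. By McDiarmid's inequality, (T3) fails with probability at most $me^{-2c_0^2q}\to0$. ∎

**Lemma 2.** *Assume (T2). Let $\mu\in\mathcal H_s$, $s'\ne s$, and $|\psi|,|\psi'|\le M$ on $[0,b]$. For an interval $B$ and $a$ uniform on $G_j$,*
$$\big|\mathbb E[\psi(\mu_a)\mathbf 1\{u_{s'}(a)\in B\}]-\rho_j(B)\,\mathbb E\psi(\mu_a)\big|\le2(1+b)M\xi .$$

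*Proof.* Write $\psi(\mu_a)=\psi(0)+\int_0^b\psi'(x)\mathbf 1\{\mu_a>x\}\,dx$. Each event $\{\mu_a>x\}$ says that $u_s(a)$ lies in an interval. Apply (T2) to that interval, paired once with $B$ and once with $[0,1]$. Each indicator, and the constant function, then has error at most $2\xi$. ∎

*Proof of Proposition 1.* Under every $\rho_j$, the mean $f(X)$ is nonconstant, so $I>0$ for every probe. Since $\Delta\le D$,
$$R\ge 2J/D.\tag{6}$$
Wald's identity gives $J=\mathbb E\log(p_{f(X)}/p_h)(Y_{1:\tau})$. Thus $J-I$ is the KL divergence between the stopped laws $\bar p_j$ and $p_h$, averaged over the seed. Keeping only the first reward shows $J-I\ge d_0$ for a constant $d_0>0$. Inserting (6) and $J\ge I$ in (2) proves (3).

Homogeneity is clear, and $\Phi_f$ is $(2/D)$-Lipschitz in $\gamma$. This gives continuity where $L>0$, and (3) gives it where $L=0$.

Replacing $\bar p_j$ by another law can only increase the expectation defining $I$. Use the law $\sum_{i\ge1}2^{-i}p_{h-2^{-i}D}$, and keep only the term with $\Delta(X)/2\le2^{-i}D<\Delta(X)$. Wald's identity yields
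$$I\le A+J/4,\qquad A=\max_j\mathbb E_{X\sim\rho_j}\log\frac{2D}{\Delta(X)}.$$
Regularity makes $A$ finite. Therefore
$$J-I\ge\max(d_0,\,3I-4A)\ge\alpha_0I,\qquad \alpha_0=\frac{3d_0}{d_0+4A}.$$
For $\gamma\le\alpha_0L$, the second term of (2) vanishes for every probe. Finally, $\Phi_f(1,\cdot)$ is continuous, nondecreasing and unbounded, so the threshold $\alpha_f\ge\alpha_0$ exists. ∎

## B Proof of the lower bound (Theorem 1)

Fix $f$, with growth exponent $\beta$. Put
$$T_0=\lceil L^{2\beta+2}\rceil,\qquad \theta=\max\{L^{-1/16},\ 4\log\log k/L\}.$$
By (1), $T_0\le T$ and $\theta\to0$.

For a history $d=(a_1,y_1,\dots,a_t,y_t)$, let $y_{[a]}$ list the rewards of arm $a$, whose group is $j(a)$. For $x\in[0,1]^k$, define
$$\iota(x;d)=\sum_a\log\frac{p_{f(x_a)}(y_{[a]})}{\bar p_{j(a)}(y_{[a]})},\qquad W(x;d)=\min\{e^{\iota(x;d)},m^{1-\theta}\}.$$
Let $X_s$ be the score vector of state $s$ and $X$ an independent copy. For every $d$, we have $\mathbb Ee^{\iota(X;d)}=1$.

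**Lemma 3.** *With probability tending to one, every history $d$ of length at most $T_0$ with rewards in $[-L,L]$ satisfies*
$$\frac1m\sum_sW(X_s;d)\ge\mathbb EW(X;d)-2m^{-\theta/3}.\tag{7}$$

*Proof.* An average of $m$ i.i.d. nonnegative variables $W$ falls $z$ below its mean with probability at most $\exp(-mz^2/(2\mathbb EW^2))$ (Maurer, 2003). Here $\mathbb EW^2\le m^{1-\theta}$. For fixed $d$ and $z=m^{-\theta/3}$, this probability is at most $\exp(-m^{\theta/3}/2)$.

Consider the histories with rewards in $[-L,L]\cap\mathbb Z/m$. The logarithm of their number is $O(T_0(\log k+L))$. This is $o(m^{\theta/3})$, because $\log k\le m^{\theta/4}$ and $m^{-\theta/12}$ is tiny. A union bound handles all of them.

Finally, $|\partial\iota/\partial y_t|\le b$. Moving a history to the grid therefore changes $W$ by a factor within $e^{\pm bT_0/m}$. Since $\mathbb EW\le1$, this adds an error of at most $2bT_0/m\le z$. ∎

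From now on, fix scores satisfying (T1), (T3) and (7), and fix a policy. Let $\mathbb P$ be the law under a uniform state $S$ and means $\mu^{S,f}$. Write $\mathcal D_t$ for the history, $\Delta_t$ for $h$ minus the mean of the played arm, and $\mathrm{MI}$ for mutual information.

**How does a policy decompose into probes?**

**Lemma 4.** *If the average regret is $O(L)$, there are a stopping time $\sigma\le T_0$, a number $n$ and a probe such that*
$$nI\ge(1-o(1))L,\qquad \mathrm{MI}(S;\mathcal D_\sigma)\ge nI-o(1),$$
$$\mathbb E_{\mathbb P}\sum_{t\le\sigma}\Delta_t=nR+o(1),\qquad \tfrac12\mathbb E_{\mathbb P}\sum_{t\le\sigma}\Delta_t^2=nJ+o(1).$$

*Proof.* Run the same policy in two more environments. Under $\mathbb P'$ the means are $f(X_{S,a})$. Under $\mathbb Q$ they are $f(X_a)$, with $X$ independent of the known orders. By (T1), Hölder continuity and Pinsker's inequality, the laws of $\mathcal D_{T_0}$ under $\mathbb P$ and $\mathbb P'$ have tiny total variation distance.

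Under $\mathbb Q$, give each arm its own score and reward stream, independent of the other arms. Given the history, the scores remain independent. Write $\iota_t=\iota(X;\mathcal D_t)=\sum_a\iota_{a,t}$.

*Step 1: a stopping time that tracks the information.* Let $\bar n=\lceil L^{3/2}\rceil$. Let $\sigma_0$ be the first time that $\bar n$ distinct arms have been played, or $T_0$ if that is earlier.

The summand $\iota^{(i)}$ of one arm after a fixed number $i$ of rewards satisfies
$$\mathbb Ee^{-\iota^{(i)}}=1,\qquad \mathbb Ee^{\iota^{(i)}}\le\int\sup_{x\in[0,b]}p_x(y_{1:i})\,dy=1+b\sqrt{i/(2\pi)}.$$
Whether an arm is played by time $\sigma_0$ is independent of its own score and stream. Markov's inequality therefore gives
$$\mathbb Q\big(\exists a,\ t\le\sigma_0:\ |\iota_{a,t}|>L^{1/8}\big)\le\bar nT_0(2+b\sqrt{T_0})e^{-L^{1/8}},$$
which is tiny.

Clip each $\iota_{a,t}$ to $[-L^{1/8},L^{1/8}]$, and let $K_t$ be the $\mathbb Q$-conditional expectation of the clipped sum given $\mathcal D_t$. On $\{t\le\sigma_0\}$, this sum has at most $\bar n$ nonzero terms, and they are conditionally independent. By Hoeffding's inequality, it deviates from $K_t$ by more than $\theta L$ with probability at most $2\exp(-L^{1/8}/4)$. Hence, outside an event of tiny $\mathbb Q$-probability,
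$$|\iota_t-K_t|\le\theta L\quad\text{and}\quad|Y_t|\le\sqrt L\qquad\text{for all }t\le\sigma_0.\tag{8}$$

Let $\sigma$ be the first time that $K_t\ge(1-3\theta)L$, or $\sigma_0$ if that is earlier. Since $K_t$ is a function of the history, $\sigma$ is a stopping time in all three environments. On (8), inequality (4) bounds each increment of $\iota_t$ by $b(\sqrt L+b)\le\theta L$. So on (8),
$$\iota_\sigma\le(1-\theta)L,\qquad\text{and}\qquad \iota_\sigma\ge(1-4\theta)L\ \text{ if }\sigma<\sigma_0.\tag{9}$$

*Step 2: the environments agree until $\sigma$.* At a stopped history $d$ with rewards in $[-L,L]$, inequality (7) and Bayes' rule give
$$\frac{d\mathbb P'}{d\mathbb Q}(d)=\frac1m\sum_se^{\iota(X_s;d)}\ge\mathbb Q\big(\iota_\sigma\le(1-\theta)L\mid\mathcal D_\sigma=d\big)-2m^{-\theta/3}.$$
By (8) and (9), $\mathbb E_{\mathbb Q}(1-d\mathbb P'/d\mathbb Q)_+$ is tiny. Thus the laws of $\mathcal D_\sigma$ under $\mathbb P$ and $\mathbb Q$ have tiny distance. By (5),
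$$\mathbb E_{\mathbb P}\Psi=\mathbb E_{\mathbb Q}\Psi+o(1)\qquad\text{whenever }|\Psi(\mathcal D_\sigma)|\le C\sum_{t\le\sigma}(1+Y_t^2).\tag{10}$$

*Step 3: the probe.* Under $\mathbb Q$, let $\tau_a$ count the plays of $a$ up to $\sigma$. Given the policy's randomness and the other arms' streams, the event $\{\tau_a\ge1\}$ is determined, and $\tau_a$ is a stopping time for the stream of $a$.

Put $n=\sum_a\mathbb Q(\tau_a\ge1)$. Choose $a$ with probability $\mathbb Q(\tau_a\ge1)/n$. As the seed, use $a$ together with the randomness just listed, conditioned on $\tau_a\ge1$. This defines a probe with
$$nR=\mathbb E_{\mathbb Q}\sum_{t\le\sigma}\Delta_t,\qquad nJ=\tfrac12\mathbb E_{\mathbb Q}\sum_{t\le\sigma}\Delta_t^2,\qquad nI=\mathbb E_{\mathbb Q}\iota_\sigma .$$
The last two claims of the lemma follow from (10), applied to the unbiased estimates $\sum_{t\le\sigma}(h-Y_t)$ and $\sum_{t\le\sigma}((h-Y_t)^2-1)$.

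Next, let $\lambda(d)=\frac1m\sum_s\prod_tp_{f(u_s(a_t))}(y_t)$ and $\Psi=-\frac\sigma2\log(2\pi e)-\log\lambda(\mathcal D_\sigma)$. By Wald's identity,
$$\mathbb E_{\mathbb P}\Psi=\mathrm{MI}(S;\mathcal D_\sigma),\qquad \mathbb E_{\mathbb Q}\Psi=nI+\mathrm{KL}(\mathbb Q_{\mathcal D_\sigma}\|\mathbb P_{\mathcal D_\sigma})\ge nI.$$
So (10) also gives the second claim.

*Step 4: the information threshold is reached.* We now know that $nR=O(L)$. Since $R\ge\min_j\mathbb E_{\rho_j}\Delta(X)>0$, also $n=O(L)$. The probability of playing $\bar n$ distinct arms by time $\sigma$ is at most $n/\bar n\to0$.

The probability of playing an arm with score below $L^{-2}$ by then is at most $ngL^{-2}\to0$. If no such arm is played and $\sigma=T_0$, then $\sum_{t\le\sigma}\Delta_t\ge cL^2$. By Markov's inequality, this has probability $O(1/L)$.

Hence $\mathbb Q(\sigma<\sigma_0)\to1$. The negative part of $\iota_\sigma$ has mean at most $\mathbb E_{\mathbb Q}e^{-\iota_\sigma}=1$. Now (9) gives $nI\ge(1-o(1))L$. ∎

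**How much evidence does safety require?** Let $\mathbb F$ be the law of $\mathcal D_T$ when all means equal $h$.

**Lemma 5.** *A $\gamma$-safe policy with average regret $O(\ell)$ has $\mathrm{KL}(\mathbb P_{\mathcal D_T}\|\mathbb F)\ge\gamma-o(\ell)$.*

*Proof.* Put $\delta=b-h>0$. For $a\in\mathcal A_0$, let $\mathbb F_a$ be the law when $a$ has mean $b$ and all other arms have mean $h$. This instance belongs to $\mathcal H$.

Let $T_a$ count the plays of $a$, and let $E_a=\{T_a\le\ell/\sqrt q\}$. Since $\ell/\sqrt q\le T/2$, safety implies $\mathbb F_a(E_a)\le e^{-\gamma+o(\ell)}$.

Take $w=q^{1/4}$. Under $\mathbb F_a$, the variable $(d\mathbb F/d\mathbb F_a)^w$ is a mean-one exponential martingale at time $T$, multiplied by $\exp(w(w-1)T_a\delta^2/2)$. Hölder's inequality gives
$$\mathbb F(E_a)\le\mathbb F_a(E_a)^{1-1/w}\exp\Big(\frac{w\ell\delta^2}{2\sqrt q}\Big)\le e^{-\gamma+o(\ell)}.$$
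Let $E$ be the event that at least $c_0q/2$ of the $E_a$ occur. As $|\mathcal A_0|\le q$, Markov's inequality gives $\mathbb F(E)\le e^{-\gamma+o(\ell)}$.

If $E$ fails under $\mathbb P$, then by (T3) at least $c_0q/2$ arms with gap at least $\Delta(1/2)$ are each played more than $\ell/\sqrt q$ times. The sum of gaps is then $\Omega(\ell\sqrt q)$, so $\mathbb P(E)\to1$. Data processing gives $\mathrm{KL}\ge\mathbb P(E)\log(1/\mathbb F(E))-\log2$, which proves the claim. ∎

**Overall regret.** If Theorem 1 fails, there is a subsequence with average regret at most $\Phi_f(L,\gamma)-\Omega(\ell)$, which is $O(\ell)$ by (3). Put $\mathcal J=\frac12\mathbb E_{\mathbb P}\sum_{t\le T}\Delta_t^2$. This is the average over states of the KL divergence from $\mathbb F$. Thus
$$\mathcal J=\mathrm{MI}(S;\mathcal D_T)+\mathrm{KL}(\mathbb P_{\mathcal D_T}\|\mathbb F).$$
Pass to a further subsequence on which either $L=o(\ell)$ or $\ell=O(L)$.

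In the first case, the regret is at least $2\mathcal J/D\ge2\gamma/D-o(\ell)$ by Lemma 5. By (3), this is at least $\Phi_f(L,\gamma)-o(\ell)$, a contradiction.

In the second case, Lemmas 4 and 5 give $\mathcal J\ge L+\gamma-o(\ell)$ and $nI\ge(1-\eta)L$ for some $\eta\downarrow0$. Using $\Delta_t\ge\Delta_t^2/D$ after time $\sigma$, the regret is at least
$$nR+\tfrac2D(L+\gamma-nJ)_+-o(\ell).$$
By (6), this expression is nondecreasing in $n$. Substituting $n=(1-\eta)L/I$ bounds it below by $(1-\eta)v(L,\gamma)-o(\ell)\ge\Phi_f(L,\gamma)-o(\ell)$, again a contradiction. ∎

## C Proof of the regret bound for Algorithm 1 (Theorem 2)

Assume (T2). We let attempts run to completion, since stopping at $T$ only lowers regret.

A chosen probe has $1/N\le\hat I\le\hat J\le N\hat D^2/2$. Hence $n_1=O(NL)$ and $n_2=O(N^2\ell)$, and every attempt lasts at most $\ell L^{o(1)}$ rounds. We call one run of the probe a *block*. Given the calibration, the blocks are i.i.d.

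**How often is a wrong state accepted?**

**Lemma 6.** *For every $\mu\in\mathcal H_s$, an attempt accepts a state other than $s$ with probability at most $e^{-\gamma}$. If the variance of $\mu_a$ over a uniform arm is at least $\varepsilon$, this probability is at most $1/T$.*

*Proof.* Condition on any outcome of the calibration, and put $V=\frac1k\sum_a(\mu_a-\hat h)^2$. For $s'\ne s$, let $V_{s',i}$ be the same average over the arms with $u_{s'}(a)\in B_i$. There are $k/r+O(1)$ such arms.

Apply Lemma 2 with $\psi(x)=(x-\hat h)^2$ and sum over groups. Since $\rho_j(B_1)\ge c/r$ and $\rho_j(B_r)\le g/r$,
$$V_{s',1}\ge cV-O(r\xi),\qquad V_{s',r}\le CV+O(r\xi).\tag{11}$$
Here $r\xi$ is tiny.

*Case $V\ge\varepsilon$.* Given $\hat s=s'$, the terms of the top test are i.i.d. with bounded subexponential norm. Their mean is $V_{s',1}\ge c\varepsilon/2$. By Bernstein's inequality, the test passes with probability at most
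$$\exp(-c'n_3\varepsilon^2)\le e^{-c'\ell/\varepsilon}\le1/T\le e^{-\gamma}.$$
Since $V$ is at least the variance of $\mu_a$, this proves the second claim.

*Case $V<\varepsilon$.* Fix $s'\ne s$, and consider the experiment in which Step 4 uses $s'$ whatever the search returns. Take a block or bottom play on arm $a$, and write $x=\hat f(u_{s'}(a))$. Its factor in $e^{\Lambda_{s'}}$ is
$$\exp\Big(\sum_{i\le\tau}\big[(x-\hat h)(Y_i-\mu_a)-\tfrac12(x-\hat h)^2\big]\Big)\cdot\exp\big(\tau(x-\hat h)(\mu_a-\hat h)\big),$$
where $\tau=1$ for a bottom play. Given $a$ and the seed, the first factor has mean one. The second is at most $e^{Nb|\mu_a-\hat h|}\le1+e^{Nb^2}|\mu_a-\hat h|/b$.

The mean of $|\mu_a-\hat h|$ is at most $\sqrt{gV}$ in a block and at most $\sqrt{V_{s',r}}$ in a bottom play. Both are $O(\sqrt\varepsilon)$, using (11). By independence and $\varepsilon=e^{-N^2}$,
$$\mathbb Ee^{\Lambda_{s'}}\le\exp\big(O(N^2\ell\, e^{Nb^2}\sqrt\varepsilon)\big)\le e^{\ell/N}.$$
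Markov's inequality gives $\Pr(\Lambda_{s'}\ge L+\gamma+\ell/N)\le e^{-\gamma}/m$. On $\{\hat s=s'\}$ this experiment coincides with the attempt. Summing over $s'$ completes the proof. ∎

**What does an attempt cost on a regular scale?**

**Lemma 7.** *On $\mu^{s,f}$ with $f$ regular, an attempt accepts $s$ with probability $1-o(1)$ and has expected regret at most $\Phi_f(L,\gamma)+o(\ell)$. Both bounds are uniform in $s$.*

*Proof. Calibration.* Outside an event of tiny probability, all $r$ sample means are within $r^{-1/3}$ of their expectations. By DKW, with the same type of exception, the $i$th smallest sampled rank is within $O(r^{-1/3})$ of $i/r$ for every $i$. Sorting is a contraction in the supremum norm and $f$ is Hölder, so $\|\hat f-f\|_\infty$ is small. The exceptional events contribute $o(\ell)$ regret. Condition on a calibration outside them.

*Design.* For each fixed probe, $(\hat R,\hat I,\hat J,\hat D)\to(R,I,J,D)$ by (4) and dominated convergence. That probe is therefore eventually allowed in Step 2. Along any subsequence with $(L/\ell,\gamma/\ell)\to(x,y)$, it follows that the chosen probe has $\limsup\hat v/\ell\le\Phi_f(x,y)$. Compactness, continuity and homogeneity give
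$$\hat v(L,\gamma)\le\Phi_f(L,\gamma)+o(\ell).\tag{12}$$

*Blocks follow the estimated model.* Record the seed of a block, the bin of $u_s(a)$, and $N$ rewards of its arm. In the estimated model, the bin is $i$ with probability $\rho_j(B_i)$, and the rewards have mean $\hat f_i$, the value of $\hat f$ on $B_i$. By (T2) and Pinsker's inequality, the two laws have total variation distance at most $r\xi+\sqrt N\|\hat f-f\|_\infty$, which is small.

Let $\hat p_j=\sum_i\rho_j(B_i)p_{\hat f_i}$. The three statistics
$$\log\frac{p_{\hat f_i}}{\hat p_j}(Y_{1:\tau}),\qquad \log\frac{p_{\hat f_i}}{p_{\hat h}}(Y_{1:\tau}),\qquad \tau(\hat h-\hat f_i)$$
have second moments $O(N^2)$ under both laws, by (4). By (5), their true means differ from $\hat I,\hat J,\hat R$, respectively, by small amounts.

*The search succeeds.* For any state $s'$, let $Z_{s'}$ be the sum of the first statistic over the blocks, using the bins of $s'$. At the end of Step 3, $Z_{s'}-\Lambda_{s'}$ does not depend on $s'$. So $\hat s$ maximizes $Z_{s'}$.

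The true score $Z_s$ has mean at least $L+(2-o(1))L/N$ and variance $O(N^3L)$. By Chebyshev's inequality, it is at least $L+L/N$ except with probability $O(N^5/L)$.

Now let $s'\ne s$ and fix a seed. Let $w_i=(p_{\hat f_i}/\hat p_j)(Y_{1:\tau})$, and let $\psi_i(x)$ be its expectation when the rewards have mean $x$. Then
$$\sum_i\rho_j(B_i)\psi_i(x)=1,\qquad \psi_i'(x)=\mathbb E_x\Big[w_i\sum_{t\le N}(Y_t-x)\Big].$$
By (4), $|\psi_i|$ and $|\psi_i'|$ are at most $e^{O(N)}$. Lemma 2 therefore bounds the mean of one block's factor in $e^{Z_{s'}}$:
$$\sum_i\mathbb E\big[\psi_i(\mu_a)\mathbf 1\{u_{s'}(a)\in B_i\}\big]\le1+re^{O(N)}\xi .$$
As $\xi$ is tiny, $\mathbb Ee^{Z_{s'}}\le2$. By Markov's inequality and a union bound, some wrong state reaches $L+L/N$ with probability at most $2e^{-L/N}$. Hence $\Pr(\hat s\ne s)$ is small.

*The tests pass.* Consider the experiment in which both tests use $s$. Each bottom play adds a term with bounded variance and mean $\hat D^2/2$, up to a small error. The final $\Lambda_s$ has mean at least $L+\gamma+(2-o(1))\ell/N$ and variance $O(N^3\ell)$.

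The top statistic has a small mean, hence $o(\varepsilon^2)$. Its variance is $O(\varepsilon^3/\ell)=o(\varepsilon^4)$. By Chebyshev's inequality, both tests pass with probability $1-o(1)$.

*Regret.* Calibration costs at most $br^2=o(L)$. The top test costs at most
$$2n_3\big(\Delta(1/r)+b\Pr(\hat s\ne s)\big)=o(\ell).$$
Up to small errors, a block costs $\hat R$ and a bottom play costs at most $\hat D$. Steps 3 and 4 therefore cost at most
$$n_1\hat R+n_2\hat D+o(\ell)\le(1+2/N)\,\hat v(L,\gamma)+o(\ell).$$
Now apply (12) and $\Phi_f(L,\gamma)=O(\ell)$. ∎

**Overall regret.** On $\mu^{s,f}$, the variance of the means tends to a positive constant. By Lemma 6, wrong acceptance adds at most $b$ expected regret per attempt.

Attempts are independent and, by Lemma 7, each fails with probability $\eta=o(1)$. The expected number of attempts is at most $1/(1-\eta)$, and UCB is reached with probability at most $\eta^{\log T}\le1/T$. Thus
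$$\mathrm{Reg}(\mu^{s,f})\le\frac{\Phi_f(L,\gamma)+o(\ell)+b}{1-\eta}+b=\Phi_f(L,\gamma)+o(\ell),$$
which is (a).

For arbitrary $\mu\in\mathcal H$, the bound on the length of an attempt and Lemma 6 give
$$\mathrm{Reg}(\mu)\le b\lceil\log T\rceil\big(\ell L^{o(1)}+Te^{-\gamma}\big)+\mathrm{Reg}_{\rm UCB}(\mu).$$
Since $L^{o(1)}\le q\le Te^{-\gamma}$, this proves (b). ∎

## D Proof that the scale can matter for adversarial orders (Proposition 2)

Take a chain of $2m$ arms in a fixed order, and disjoint further sets $E_1,\dots,E_m$ with $|E_s|=s$. State $s$ ranks $E_s$ first, then the chain, then all remaining arms. The scale $f_j$ gives mean $2b/3$ to rank one, $b/3$ to ranks $2,\dots,m+j$, and $0$ to the rest.

Under $\mu^{s,f_j}$, exactly the first $m+j-s$ arms of the chain have mean $b/3$, and the other chain arms have mean $0$. A policy that knows $j$ finds $s$ by binary search on the chain. With $O(\log T)$ plays per query, it errs with probability at most $1/T$. Its regret is $O(\log m\log T)$.

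For the lower bound, let $\mu^0$ equal $b/3$ on the first $m$ chain arms and $0$ elsewhere. The instance $\mu^{s,f_s}$ differs from $\mu^0$ only on $E_s$. Under $\mu^0$, some $E_s$ remains unplayed during the first $\lfloor m/2\rfloor$ rounds with probability at least $1/2$. This event has the same probability under $\mu^{s,f_s}$, where each of those rounds then costs at least $b/3$. ∎
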